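# Neural Hybrid Equations: A Short Proof of Universal Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the theorem of Ochoa and Sanfelice that neural hybrid equations of fixed width approximate Lipschitz hybrid systems, uniformly over compact sets of initial conditions and bounded hybrid time. The proof follows one scalar function, the approximation error plus a small multiple of the size of the state. One inequality for this function covers both flows and jumps, and replaces the hybrid tube bound and the compactness of reachable sets. The argument applies to all Lipschitz nonaffine activation functions and to arbitrary flow and jump sets. A bouncing ball example shows why the networks must be accurate outside these sets.**

## I. Introduction

A hybrid dynamical system alternates between flowing along a differential equation and jumping according to a map [1]. When both laws are replaced by neural networks, one wants the solutions of the model to stay near those of the system. For the maps themselves, approximation on compact sets is classical for shallow networks [2]–[4], and Kidger and Lyons proved it for deep networks of fixed width [5]. Approximation of solutions is known for continuous-time recurrent networks [6], neural ordinary differential equations [7], [8], and hybrid recurrent networks [9]. Error bounds for a different problem, in which networks represent one hybrid solution as a function of time, appear in [10].

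Ochoa and Sanfelice introduced neural hybrid equations and stated a universal approximation theorem for them as their main result [11, Thm. 3.10]. They defer the proof but name its ingredients: the theorem of [5], a hybrid tube bound [11, Prop. 3.8], and compactness of reachable sets [1, Lem. 6.16(b)]. On this route, one must bound the nominal solutions, confine the neural solutions to the region where the networks are accurate, and estimate the error there.

This paper does these three tasks with one estimate. For a nominal state $x$, a neural state $\eta$, and a network accuracy $\delta$, consider

$$V(x,\eta):=|x-\eta|+\delta(1+|x|).\tag{1}$$

The set $\{V<\varepsilon\}$ is bounded, so the networks can be made accurate on all of it before anything is known about solutions. On this set, $V$ grows at a rate independent of $\delta$, from an initial value of order $\delta$. For small $\delta$, it therefore cannot reach $\varepsilon$ within the given horizon.

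The paper provides: 1) a proof of [11, Thm. 3.10] based on (1), which needs neither closedness of the flow and jump sets nor a differentiability assumption on the activation functions; 2) an example showing that accuracy on the flow and jump sets alone does not suffice. The required approximation result for maps is also proved, by the method of [3]–[5]. Beyond elementary real analysis, only the Weierstrass and Picard–Lindelöf theorems are used without proof.

## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $r\mathbb B$ for the closed ball of radius $r$ about the origin of $\mathbb R^n$. Scalar functions act on vectors componentwise. A map $f$ is Lipschitz relative to $C$ if, for some $\ell>0$, $|f(x)-f(y)|\le\ell|x-y|$ whenever $x,y\in C$. When no set is named, the Lipschitz property is global.

### B. Neural Networks

**Definition 2.1** (Network of Constant Width)**.** *For $\sigma:\mathbb R\to\mathbb R$ and integers $n,w,d\ge1$, the class $\mathcal{NN}^{\sigma}_{n,w,d}$ consists of the maps*

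$$\Lambda_d\circ\sigma\circ\Lambda_{d-1}\circ\cdots\circ\sigma\circ\Lambda_0:\mathbb R^n\to\mathbb R^n,$$

*where the $\Lambda_l$ are affine and each of the $d$ copies of $\sigma$ acts on $\mathbb R^w$.*

If $\sigma$ is Lipschitz, so is every such network. The next result is a version of [5, Prop. 4.9] for Lipschitz activation functions. Its proof condenses the smoothing argument of [3], [4] and the register construction of [5]. A reader who accepts [5, Thm. 3.2], as [11] does, can skip it and still obtain the theorem of [11].

**Proposition 2.2** (Approximation of Maps)**.** *Let $\sigma$ be Lipschitz and nonaffine, and let $w\ge2n+1$. For each continuous $h:\mathbb R^n\to\mathbb R^n$, each closed ball $B$, and each $\delta>0$, there are $d\ge1$ and $\hat h\in\mathcal{NN}^{\sigma}_{n,w,d}$ with $|h-\hat h|\le\delta$ on $B$.*

*Proof.* Convolving $\sigma$ with a smooth, compactly supported probability density gives a smooth Lipschitz function $s$. If the support is close enough to $0$, then $s$ is nonaffine, because a pointwise limit of affine functions is affine. Since Lipschitz polynomials are affine, no derivative $s^{(k)}$, $k\ge0$, vanishes identically.

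Let $E$ be the closed linear span, in the uniform norm on $B$, of the functions $x\mapsto\sigma(a^\top x+b)$ with $a\in\mathbb R^n$, $b\in\mathbb R$. Each function $x\mapsto s(a^\top x+b)$ lies in $E$, as a uniform limit of Riemann sums of the convolution. So do its partial derivatives of all orders in $a$, as successive uniform limits of difference quotients. At $a=0$, the derivatives of order $k$ are the monomials of degree $k$ multiplied by $s^{(k)}(b)$. Hence $E$ contains all polynomials and, by the Weierstrass theorem, all continuous functions on $B$. Applying this to each component of $h$ gives

$$S(x)=\sum_{l=1}^d c_l\,\sigma(a_l^\top x+b_l),\quad c_l\in\mathbb R^n,\qquad |h-S|\le\delta/2\ \text{ on }B.$$

We now compute this sum one term per layer. Being Lipschitz and nonconstant, $\sigma$ has a nonzero derivative at some $z_0$. Thus $\sigma(z_0+z)-\sigma(z_0)=\sigma'(z_0)\,z\,q(z)$, with $q$ continuous on $\mathbb R$ and $q(0)=1$. Put $\iota_\mu(z):=z\,q(\mu z)$. Then $\iota_0$ is the identity, while for $\mu>0$

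$$\iota_\mu(z)=\frac{\sigma(z_0+\mu z)-\sigma(z_0)}{\mu\,\sigma'(z_0)}$$

uses a single neuron. Starting from $(x,0)\in\mathbb R^n\times\mathbb R^n$, apply in turn the maps

$$(p,y)\mapsto\big(\iota_\mu(p),\ \iota_\mu(y)+c_l\,\sigma(a_l^\top p+b_l)\big),\qquad l=1,\dots,d,$$

and call the final second component $h_\mu(x)$. Then $h_0=S$, and $(\mu,x)\mapsto h_\mu(x)$ is continuous, hence uniformly continuous on $[0,1]\times B$. So $|h_\mu-S|\le\delta/2$ on $B$ for some $\mu>0$. For this $\mu$, each of the $d$ maps is a layer of $2n+1$ neurons between two affine maps. Merging adjacent affine maps and adding neurons with zero weights shows that $\hat h:=h_\mu$ belongs to $\mathcal{NN}^{\sigma}_{n,w,d}$. ∎

## III. Approximation of Hybrid Dynamical Systems via a Single Estimate

We work in the setting of [1], [11]. Sets $C,D\subset\mathbb R^n$ and maps $f:C\to\mathbb R^n$, $g:D\to\mathbb R^n$ define the hybrid system $\mathcal H=(C,f,D,g)$, written

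$$\mathcal H:\ \begin{cases}\dot x=f(x)&x\in C\\ x^+=g(x)&x\in D.\end{cases}\tag{2}$$

**Definition 3.1** (Solutions and Truncations)**.** *A hybrid time domain is a finite or infinite union of sets $I^j\times\{j\}$, $j=0,1,\dots$, where $I^j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may instead be open on the right or unbounded. A map $\phi$ from such a domain to $\mathbb R^n$ is a solution to $\mathcal H$ if $\phi(0,0)\in\overline C\cup D$ and:*

*(S1) each $\phi(\cdot,j)$ is locally absolutely continuous on $I^j$, takes values in $C$ on the interior of $I^j$, and satisfies $\dot\phi=f(\phi)$ almost everywhere;*

*(S2) whenever $(t,j),(t,j+1)\in\operatorname{dom}\phi$, one has $\phi(t,j)\in D$ and $\phi(t,j+1)=g(\phi(t,j))$.*

*A solution is maximal if it has no proper extension. The set $\mathcal S^{\le\tau}_{\mathcal H}(K)$ consists of the restrictions to $t+j\le\tau$ of the maximal solutions starting in $K$.*

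### A. Neural Hybrid Equations

Two networks $\hat f,\hat g$ define a neural hybrid equation $\mathcal H_a$, which flows and jumps at the same times as $\mathcal H$ [11, Sec. III-A]. Its solutions are the $\eta$-components of the solutions to

$$\mathcal H_{\rm int}:\ \begin{cases}(\dot x,\dot\eta)=(f(x),\hat f(\eta))&(x,\eta)\in C\times\mathbb R^n\\ (x^+,\eta^+)=(g(x),\hat g(\eta))&(x,\eta)\in D\times\mathbb R^n.\end{cases}\tag{3}$$

Accordingly, $\mathcal S^{\le\tau}_{\mathcal H_a}(K)$ denotes the set of $\eta$-components of the elements of $\mathcal S^{\le\tau}_{\mathcal H_{\rm int}}(K\times K)$. Two standard facts precede the theorem. The first corresponds to [11, Lem. 3.6].

**Lemma 3.2** (Companion Solution)**.** *Let $\hat f$ be Lipschitz. For each maximal solution $\phi$ to $\mathcal H$, there is a maximal solution $(\phi,\psi)$ to $\mathcal H_{\rm int}$ with $\psi(0,0)=\phi(0,0)$.*

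*Proof.* By the Picard–Lindelöf theorem, $\dot\eta=\hat f(\eta)$ has a solution for all time from every point. Starting at $\phi(0,0)$, solve it on the intervals $I^0,I^1,\dots$ of $\phi$ in turn, applying $\hat g$ between consecutive intervals. Since (3) does not constrain $\eta$, the resulting pair is a solution. Any proper extension of it would extend $\phi$. ∎

The state $\eta$ may flow outside $C$ and jump from outside $D$, so the networks need a target there. McShane's formula [12] supplies one.

**Lemma 3.3** (Lipschitz Extension)**.** *If $f:C\to\mathbb R^n$ is Lipschitz relative to $C$, then it has a Lipschitz extension to $\mathbb R^n$.*

*Proof.* If $C$ is empty, take the zero map. Otherwise, let $\ell$ be a Lipschitz constant, and extend the component $f_i$ by $x\mapsto\inf_{y\in C}\{f_i(y)+\ell|x-y|\}$. For any $y_0\in C$, this infimum lies within $\ell|x-y_0|$ of $f_i(y_0)$, so it is finite and agrees with $f_i$ on $C$. As an infimum of $\ell$-Lipschitz functions, it is $\ell$-Lipschitz. ∎

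### B. The Approximation Theorem

**Theorem 3.4** (Universal Approximation)**.** *Let $\mathcal H=(C,f,D,g)$, with $f$ Lipschitz relative to $C$ and $g$ Lipschitz relative to $D$. Fix $\tau,\varepsilon>0$, a compact set $K\subset\mathbb R^n$, Lipschitz nonaffine functions $\sigma_f,\sigma_g$, and a width $w\ge2n+1$. Then there are depths $d_f,d_g\ge1$ and networks $\hat f\in\mathcal{NN}^{\sigma_f}_{n,w,d_f}$, $\hat g\in\mathcal{NN}^{\sigma_g}_{n,w,d_g}$ with the following property. For each $\phi\in\mathcal S^{\le\tau}_{\mathcal H}(K)$, some $\psi\in\mathcal S^{\le\tau}_{\mathcal H_a}(K)$ with the same domain satisfies*

$$|\phi(t,j)-\psi(t,j)|\le\varepsilon\qquad\forall (t,j)\in\operatorname{dom}\phi.\tag{4}$$

Theorem 3.10 of [11] is the case in which $w=2n+2$, the sets $C$ and $D$ are closed, and each activation function is also continuously differentiable, with nonzero derivative, at some point.

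*Proof.* *Step 1: Choice of the networks.* Extend $f$ and $g$ to $\mathbb R^n$ by Lemma 3.3. Let $L\ge\max\{|f(0)|,|g(0)|\}$ be a Lipschitz constant for both extensions, so that $|f(x)|,|g(x)|\le L(1+|x|)$. Put $\lambda:=L+2$, take $r>0$ with $K\subset r\mathbb B$, and fix $\delta>0$ such that

$$\delta(1+r)e^{\lambda\tau}<\varepsilon.\tag{5}$$

By Proposition 2.2, choose $\hat f$ and $\hat g$ within $\delta$ of $f$ and $g$ on the ball $(\varepsilon+\varepsilon/\delta)\mathbb B$.

Let $V$ be as in (1), and suppose $V(x,\eta)<\varepsilon$. Then $\eta$ lies in this ball, since $|\eta|\le|x-\eta|+|x|$. Hence, for $(h,\hat h)$ equal to either $(f,\hat f)$ or $(g,\hat g)$,

$$\begin{aligned}V\big(h(x),\hat h(\eta)\big)&\le|h(x)-h(\eta)|+|h(\eta)-\hat h(\eta)|+\delta+\delta|h(x)|\\&\le L|x-\eta|+2\delta+\delta L(1+|x|)\\&=L\,V(x,\eta)+2\delta\ \le\ \lambda V(x,\eta).\end{aligned}\tag{6}$$

*Step 2: Growth along solutions.* Let $\phi$ be a maximal solution to $\mathcal H$ from $K$, take $\psi$ from Lemma 3.2, and set

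$$u(t,j):=\min\{V(\phi(t,j),\psi(t,j)),\ \varepsilon\}.$$

As a Lipschitz function of $(\phi,\psi)$, $u$ is locally absolutely continuous on each $I^j$. At almost every interior point $t$ of $I^j$, therefore, $\dot u$ exists and the differential equations in (3) hold. If $u(t,j)=\varepsilon$ at such a point, then $u$ is at its maximum, so $\dot u=0\le\lambda u$. Otherwise $u=V(\phi,\psi)$ near $t$, and the triangle inequality and (6) give

$$\dot u\le|\dot\phi-\dot\psi|+\delta|\dot\phi|\le V\big(f(\phi),\hat f(\psi)\big)\le\lambda u.$$

At a jump, $u(t,j+1)\le\lambda u(t,j)$. This is immediate if $u(t,j)=\varepsilon$, and follows from (6) with $h=g$ otherwise.

Since $\lambda\le e^\lambda$, the quantity $e^{-\lambda(t+j)}u(t,j)$ increases neither during flows nor at jumps. For $t+j\le\tau$, (5) now gives

$$u(t,j)\le e^{\lambda\tau}u(0,0)\le e^{\lambda\tau}\delta(1+r)<\varepsilon.$$

By the definition of $u$, this means $V(\phi(t,j),\psi(t,j))<\varepsilon$. Restricting $\phi$ and $\psi$ to $t+j\le\tau$ yields (4). ∎

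**Remark 3.5** (Comparison with Earlier Arguments)**.** The tube bound [11, Prop. 3.8] assumes that both solutions stay in a given compact set. A proof based on it must establish that bound, then compactness of the nominal reachable set, and then confinement of the neural solution. Even without jumps, the proof in [7, Sec. 3.1] first obtains an a priori bound by a bootstrap argument with Grönwall's inequality, and then applies Grönwall's inequality again to the error. The proof of [8, Thm. 4.6] also treats confinement separately.

Above, $\delta$ is chosen first, and the region of approximation is read off from $V$. No reachable set, integral representation of solutions, or sum over jump times appears, and the cap at $\varepsilon$ does the work of a first-exit argument. Following a Lyapunov-like function along flows and jumps is standard [1, Ch. 3]. The simplification lies in the choice (1) and the resulting inequality (6), which we have not seen used for this purpose.

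Since [11] omits proofs, this comparison is with the route it announces. We know [9] only through the account in [11], according to which it bounds the error by an implicit recursion and does not cover the activation function $\max\{0,\cdot\}$ (ReLU).

## IV. Example: The Bouncing Ball

Consider the bouncing ball of [11, Sec. V], with gravity $\gamma>0$ and restitution $\kappa\in(0,1)$:

$$\begin{aligned}f(x)&=(x_2,-\gamma),&C&=\{x:x_1\ge0\text{ or }x_2\ge0\},\\ g(x)&=(x_1,-\kappa x_2),&D&=\{x:x_1\le0\text{ and }x_2\le0\}.\end{aligned}$$

These formulas already define $1$-Lipschitz maps on $\mathbb R^2$, so the proof of Theorem 3.4 applies with $L=\max\{1,\gamma\}$.

That proof asks for accuracy on a whole ball. To see that accuracy on $C$ and $D$ is not enough, let $\delta\in(0,1)$ and take the ReLU networks

$$\hat f(\eta)=f(\eta)+(\delta,0),\qquad \hat g(\eta)=g(\eta)+\big(\max\{0,\eta_1\}/\delta,\ 0\big).$$

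Then $|f-\hat f|=\delta$ everywhere, and $\hat g=g$ on $D$. From the common initial state $(\gamma/2,0)$,

$$\phi(t,0)=\big(\gamma(1-t^2)/2,\,-\gamma t\big),\qquad\psi(t,0)=\phi(t,0)+(\delta t,0)$$

for $t\in[0,1]$. At the impact time $t=1$, the neural state $(\delta,-\gamma)$ lies outside $D$, and the jump gives

$$\phi(1,1)=(0,\kappa\gamma),\qquad\psi(1,1)=(1+\delta,\kappa\gamma).$$

The error exceeds $1$ however small $\delta$ is, although for $t+j\le2$ both solutions stay in a compact set independent of $\delta$.

As printed, [11, Prop. 3.8] assumes accuracy only at points of $C$ and $D$. With $\tau=2$, it would bound this error by $8e^2\delta$, which is less than $1$ for $\delta=1/100$. Its accuracy hypothesis should therefore be imposed on the whole compact set, for Lipschitz extensions of $f$ and $g$. Thus that route also needs a step such as Lemma 3.3. The approximation theorem itself is unaffected, as Theorem 3.4 shows.

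## V. Conclusions

The universal approximation theorem for neural hybrid equations follows from approximation of maps on a ball and one inequality for the function (1). The proof covers arbitrary flow and jump sets, all Lipschitz nonaffine activation functions, and every width from $2n+1$ on. As in [11], the neural equation shares the jump times of the nominal system. Learned flow and jump sets, and the separate mean-square rate in [11, Thm. 4.2], are not addressed here.
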